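# Inradius of marginal cones and sharp moment inequalities on product spaces

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 52A40, 60E15, 62H17.

*Key words and phrases.* Convex cone, incenter, inradius, circumradius, marginal problem, Khinchin inequality, low-degree function.

**Abstract.** We determine the largest ball in the marginal cone of a hierarchical model, for the $L^2$ inner product of the uniform distribution. The number of variables and the pattern of interactions are arbitrary. We assume that interactions involve at most $k$ variables and that each variable has at least $1000+120\ln k$ states. The inradius is then $W^{-1/2}$, where $W$ is the number of entries of the largest marginal table. This follows from a sharp moment inequality. For independent variables whose atoms have mass at least $1/q$, with $q\ge 1000+120\ln k$, every function of degree at most $k$ satisfies $\|f\|_r\le q^{k(1/p-1/r)}\|f\|_p$ whenever $0<p\le1$ and $p<r\le q/32$. All cases of equality are identified.

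## 1 Introduction

The paper [7] of Henrion and Seeger computes the inradius and the circumradius of many convex cones. It closes by asking about the cone $\mathcal C_{n,Q}$ of quadratic forms that are nonnegative on a prescribed set $Q$. We study this question on finite product sets, with the $L^2$ inner product, and in higher degrees as well as in degree two.

The dual cones that appear are the marginal cones of statistics and combinatorial optimization. Already for pairs of binary variables, the corresponding membership problem is NP-complete [12]. Nevertheless, for large alphabets the largest inscribed ball can be found exactly.

We use the notation of [7]. Let $K$ be a solid pointed closed convex cone in a Euclidean space. Its *inradius* $\rho(K)$ and *incenter* $\pi_{\rm inc}(K)$ are the radius and the center of the largest ball in $K$ centered at a unit vector. Its *circumradius* $\mu(K)$ and *circumcenter* $\pi_{\rm circ}(K)$ describe the smallest ball, centered at a unit vector, that generates a cone containing $K$. If $K^+$ denotes the dual cone, then by [7, Theorem 1.4]
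$$\mu(K)=\sqrt{1-\rho(K^+)^2},\qquad \pi_{\rm circ}(K)=\pi_{\rm inc}(K^+).\tag{1}$$

Throughout, $\Omega=\Omega_1\times\dots\times\Omega_n$ is a product of finite sets, and $P=P_1\otimes\dots\otimes P_n$ is a probability measure with positive atoms. For real functions on $\Omega$ we write $\langle f,g\rangle=\mathbb E fg$ and $\|f\|_r=(\mathbb E|f|^r)^{1/r}$.

**Definition 1.1.** A *hierarchical model* is a nonempty family $\mathcal F$ of subsets of $\{1,\dots,n\}$ that is closed under taking subsets. The space $X(\mathcal F)$ is spanned by the functions that depend only on $x_S=(x_i)_{i\in S}$ for some $S\in\mathcal F$. With $\Pi$ denoting the orthogonal projection onto $X(\mathcal F)$, put
$$K(\mathcal F)=\{f\in X(\mathcal F):f\ge0\},\qquad M(\mathcal F)=\{\Pi\varphi:\varphi\ge0\}.$$
We call $M(\mathcal F)$ the *marginal cone*. A *cell* of $\mathcal F$ is a set $\{x\in\Omega:x_S=a_S\}$ with $S\in\mathcal F$.

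Knowing $\Pi\varphi$ is equivalent to knowing the marginals of the measure $\varphi P$ on all $S\in\mathcal F$. The polyhedral cones $K(\mathcal F)$ and $M(\mathcal F)$ are mutually dual in $X(\mathcal F)$, because $\langle f,\Pi\varphi\rangle=\langle f,\varphi\rangle$ for $f\in X(\mathcal F)$. When $\mathcal F$ consists of all sets with at most $k$ elements, the members of $X(\mathcal F)$ are the functions of *degree at most $k$*.

**Example 1.2.** Take $\Omega_i=\{1,\dots,q\}$ and $k=2$. Encode $x\in\Omega$ by the vector $(e_{x_1},\dots,e_{x_n})\in\mathbb R^{nq}$, and let $Q$ be the set of these vectors. Then $K(\mathcal F)$ is the cone $\mathcal C_{nq,Q}$ modulo its lineality space.

Our geometric result reads as follows.

**Theorem 1.3.** *Let $P$ be uniform, and let $\mathcal F\ne\{\emptyset\}$ be a hierarchical model whose members have at most $k$ elements. Suppose that $|\Omega_i|\ge1000+120\ln k$ for all $i$, and put $W=\max_{S\in\mathcal F}\prod_{i\in S}|\Omega_i|$. Then*
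$$\pi_{\rm inc}(M(\mathcal F))=\pi_{\rm circ}(K(\mathcal F))=\mathbf 1,\qquad \rho(M(\mathcal F))=\frac1{\sqrt W},\qquad \mu(K(\mathcal F))=\sqrt{1-\frac1W}.$$
*The largest ball touches the boundary of $M(\mathcal F)$ exactly at the points $\mathbf 1-\mathbf 1_C$, where $C$ is a cell of probability $1/W$.*

The orthant $\mathbb R^W_+$ also has inradius $W^{-1/2}$. Thus the marginal cone has the same inradius as its largest table taken alone, however many tables have to fit together.

Theorem 1.3 is a consequence of the next result, which requires neither that $f$ be nonnegative nor that $P$ be uniform.

**Theorem 1.4.** *Let $k\ge1$, and let $q,q_1,\dots,q_n$ be real numbers such that*
$$q_i\ge q\ge1000+120\ln k,\qquad P_i(a)\ge 1/q_i\quad\text{for all } i \text{ and all } a\in\Omega_i.\tag{2}$$
*Let $\mathcal F$ be a hierarchical model whose members have at most $k$ elements, and put*
$$W=W(\mathcal F)=\max_{S\in\mathcal F}\prod_{i\in S}q_i.$$
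*If $0<p\le1$ and $p<r\le q/32$, then*
$$\|f\|_r\le W^{1/p-1/r}\,\|f\|_p\qquad\text{for all } f\in X(\mathcal F).\tag{3}$$
*A nonzero $f$ gives equality if and only if it is a multiple of the indicator of a cell of probability $1/W$.*

Such a cell exists whenever each $1/q_i$ is the mass of the smallest atom of $P_i$, so the constant is then optimal.

**Example 1.5.** Let $x_1,\dots,x_n$ be independent $0/1$ variables of mean $\alpha\le(1000+120\ln k)^{-1}$, where $1\le k\le n$. Every polynomial of degree at most $k$ in these variables satisfies
$$\|f\|_2\le\alpha^{-k/2}\|f\|_1.$$
The extremal functions are the multiples of products of $k$ distinct variables.

Let us place these results among earlier ones. For linear forms in uniform random signs, the best constant comparing the $L^2$ and $L^1$ norms was found by Szarek [13]. For higher degrees in uniform signs, and Pełczyński's conjecture, see Ivanisvili and Tkocz [8]. On general product spaces the standard tool is hypercontractivity [10, 14]. For atoms of mass at least $1/q$ and degree at most $k$, it gives
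$$\|f\|_2^2\le(q-1)^{kq/(q-2)}\|f\|_1^2,$$
see [10, Chapter 10]. As $q\to\infty$, this constant exceeds $q^k$ by the factor $\exp\big((2+o(1))k\ln q/q\big)$. The factor is close to one for small $k$ and grows exponentially with $k$. Theorem 1.4 gives the exact constant for degrees up to an exponential function of $q$.

On the geometric side, Deza, Laurent and Poljak [2] conjectured that the triangle facets of the cut polytope are the closest to its barycenter. This is the analogue of Theorem 1.3 for pairs of binary variables, a case outside our hypotheses. Designolle et al. [1] obtain the optimal radius $(2^N-1)^{-1/2}$ for the local polytope of $N$-party Bell experiments with binary outcomes. Corollary 3.2 below gives the corresponding formula for every hierarchical model under (2).

The proof of Theorem 1.4 is an induction on $n$ by restrictions and differences, as in the usual lower bound for the support of a polynomial. It is carried out at the large exponent $R=q/32$. If $|f|$ is unevenly distributed along some coordinate, the induction closes without loss. Otherwise, all differences of $f$ are small in $L^R$, and an entropy argument shows that $f$ cannot be extremal. Working at a large exponent makes the second case exponentially strong, which is why $k$ enters (2) only through its logarithm.

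## 2 Functions of low degree

Let $E_i$ denote integration in $x_i$, and put $L_i=I-E_i$. Every function has the orthogonal Hoeffding decomposition
$$f=\sum_S f^S,\qquad f^S=\prod_{i\in S}L_i\prod_{i\notin S}E_i\,f.$$
If $f$ has degree at most $\ell$, then $f^S=0$ for $|S|>\ell$.

We write $f_{i,a}$ for the function of the other variables obtained by setting $x_i=a$. Norms of such functions refer to the product of the remaining measures. Put
$$\delta_i(f;r)=\max_{a,b\in\Omega_i}\|f_{i,a}-f_{i,b}\|_r.$$
In this section the atoms of $P_i$ have mass at least $1/q_i$, so that $|\Omega_i|\le q_i$.

### 2.1 Functions of one variable

For $q\ge1000$ and $R=q/32$ one has
$$R>31,\qquad q^{1/R}=\exp(32\ln q/q)\le 4/3.\tag{4}$$

**Lemma 2.1.** *Let $s\ge q\ge1000$, $R=q/32$ and $\beta=s^{-1+1/R}$. Let $u\ge0$ be a function of mean one on a finite probability space whose atoms have mass at least $1/s$. If $m=\min u$ satisfies $m\le1-3\beta$, then*
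$$\mathbb E\,\big(m+\beta(u+m)\big)^R\le1.$$
*Equality is possible only if $u$ is supported on a single atom of mass $1/s$.*

*Proof.* Put $\theta=1-m$ and $c=(1+2\beta)(1-\theta)$. Then $m+\beta(u+m)=c+\beta(u-m)$. The function $u-m$ has mean $\theta$ and takes values in $[0,s\theta]$. Bounding a convex function by its chord gives
$$\mathbb E\,\big(c+\beta(u-m)\big)^R\le\Big(1-\frac1s\Big)c^R+\frac1s\,(c+\beta s\theta)^R=:\Psi(\theta).\tag{5}$$
Since $c$ is affine in $\theta$, the function $\Psi$ is convex on $[0,1]$. Moreover $\Psi(1)=1$.

We claim that $\Psi(3\beta)<1$. By (4),
$$\beta\le\frac4{3q},\qquad R\beta\le\frac1{24},\qquad 3R\beta^2s=3Rs^{-1+2/R}\le\frac16.$$
At $\theta=3\beta$ one has $c\le1-\beta$. Using $e^{-t}\le1-t/2$ and $e^t\le1+2t$ on $[0,1]$, we obtain
$$\Psi(3\beta)\le\Big(1-\frac1s\Big)\Big(1-\frac{R\beta}2\Big)+\frac1s\big(1+6R\beta^2s\big)=1-R\beta\Big(\frac12-\frac1{2s}-6\beta\Big)<1.$$
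By convexity, $\Psi<1$ on $[3\beta,1)$. This proves the inequality and shows that equality requires $m=0$.

In that case, equality in (5) forces $u$ to take only the values $0$ and $s$. Its support then has mass $1/s$, so it is a single atom. □

### 2.2 Differences in $L^1$

The next estimate does not depend on $n$. It applies Markov's polynomial inequality to the noise operator, as is done on the Hamming cube in [3, 4].

**Lemma 2.2.** *If $f$ has degree at most $\ell$, then*
$$\sum_{i=1}^n q_i^{-2}\,\delta_i(f;1)^2\le32\,\ell^4\,\|f\|_1^2.$$

*Proof.* For $J\subset\{1,\dots,n\}$, consider
$$F(t)=\prod_{i\in J}(I-tL_i)\,f=\sum_S(1-t)^{|S\cap J|}f^S.$$
This is a polynomial in $t$ of degree at most $\ell$. For $t\in[0,1]$, each operator $I-tL_i=(1-t)I+tE_i$ is a contraction of $L^1$. Hence $\|F(t)\|_1\le\|f\|_1$.

Markov's inequality states that a real polynomial $\gamma$ of degree at most $\ell$ satisfies $|\gamma'(0)|\le2\ell^2\max_{[0,1]}|\gamma|$. Applying it to $\gamma(t)=\langle F(t),\operatorname{sign}F'(0)\rangle$ yields
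$$\Big\|\sum_{i\in J}L_if\Big\|_1\le2\ell^2\|f\|_1.$$
Therefore $\|\sum_i\varepsilon_iL_if\|_1\le4\ell^2\|f\|_1$ for every choice of signs $\varepsilon_i$.

We now average over the signs. Khinchin's inequality [13] says that the mean of $|\sum\varepsilon_ic_i|$ is at least $(\frac12\sum c_i^2)^{1/2}$. Together with the triangle inequality in $\mathbb R^n$, it gives
$$\Big(\sum_i\|L_if\|_1^2\Big)^{1/2}\le\mathbb E\Big(\sum_i|L_if|^2\Big)^{1/2}\le4\sqrt2\,\ell^2\|f\|_1.$$
Finally, for $a\ne b$,
$$\|L_if\|_1\ge\frac1{q_i}\big(\|f_{i,a}-E_if\|_1+\|f_{i,b}-E_if\|_1\big)\ge\frac1{q_i}\|f_{i,a}-f_{i,b}\|_1.\qquad\square$$

### 2.3 Differences in $L^R$

A function whose differences are small satisfies a moment comparison of Gaussian type, regardless of the sizes of the atoms. This principle underlies the global hypercontractivity of Keevash, Lifshitz, Long and Minzer [9]. We need a version in which the differences are measured in $L^R$, and we prove it by the chain rule for entropy. For an earlier entropy proof of a hypercontractive estimate, see [5].

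**Lemma 2.3.** *If $f\ne0$ has degree at most $\ell$ and $R\ge2$, then*
$$\ln\frac{\|f\|_R^2}{\|f\|_2^2}\le\ell\ln(2R+2)+\sum_{i=1}^nq_i^2\ln q_i\,\left(\frac{R\,\delta_i(f;R)}{\|f\|_R\,\ln2}\right)^R.$$

*Proof.* For a function $g$ of some of the variables, put
$$N(g)=\sum_S(2R+2)^{|S|}\|g^S\|_2^2.$$
This is the square of a Euclidean norm. Note that $N(f)\le(2R+2)^\ell\|f\|_2^2$.

Let $\nu$ be the probability measure with density $|f|^R/\|f\|_R^R$ with respect to $P$. We reveal the coordinates of a $\nu$-distributed point one at a time.

Fix $i$, and fix a value $y$ of $(x_1,\dots,x_{i-1})$ that has positive $\nu$-probability. Put
$$g=f(y,\cdot),\qquad g_a=f(y,a,\cdot),\qquad \bar g=E_ig.$$
Let $\mathbb E_a$ denote averaging over $a\in\Omega_i$ with respect to $P_i$. The conditional law of $x_i$ under $\nu$ has the density
$$w(a)=\frac{\|g_a\|_R^R}{\|g\|_R^R}\le q_i.$$
Let $h_i(y)=\mathbb E_a\,w\ln w\ge0$ be its relative entropy. Call $y$ *heavy* if $\max w>2$, and let $H_i$ be the event that $(x_1,\dots,x_{i-1})$ is heavy. We shall use the identity
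$$N(g)=N(\bar g)+(2R+2)\,\mathbb E_aN(g_a-\bar g).$$

Suppose first that $y$ is not heavy. The inequality $t\ln t-t+1\ge(t-1)^2/4$ on $[0,2]$ gives $\mathbb E_a(w-1)^2\le4h_i(y)$. Since $\mathbb E_a(g_a-\bar g)=0$, we get
$$\begin{aligned}
\mathbb E_a\,wN(g_a)&\le N(\bar g)+2\,\mathbb E_a\Big[|w-1|\sqrt{N(\bar g)N(g_a-\bar g)}\Big]+2\,\mathbb E_aN(g_a-\bar g)\\
&\le\Big(1+\frac{\mathbb E_a(w-1)^2}{2R}\Big)N(\bar g)+(2R+2)\,\mathbb E_aN(g_a-\bar g)\\
&\le e^{2h_i(y)/R}\,N(g).
\end{aligned}$$
If $y$ is heavy, we use instead $\mathbb E_a\,wN(g_a)\le q_i\,\mathbb E_aN(g_a)\le q_iN(g)$.

In both cases $N(g_a)>0$ wherever $w(a)>0$, and Jensen's inequality yields
$$\mathbb E_a\Big[w\ln\frac{N(g_a)}{N(g)}\Big]\le\frac2R\,h_i(y)+\mathbf 1_{\{y\text{ heavy}\}}\ln q_i.$$
Average over $y$ with respect to $\nu$ and sum over $i$. The left side telescopes to $\mathbb E_\nu\ln f^2-\ln N(f)$. On the right, the chain rule gives
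$$\frac2R\sum_i\mathbb E_\nu h_i=\frac2R\,\mathbb E_\nu\ln\frac{|f|^R}{\|f\|_R^R}=\mathbb E_\nu\ln f^2-\ln\|f\|_R^2.$$
The terms $\mathbb E_\nu\ln f^2$ cancel, and we are left with
$$\ln\|f\|_R^2\le\ln N(f)+\sum_i\nu(H_i)\ln q_i.\tag{6}$$

It remains to estimate $\nu(H_i)$. If $y$ is heavy, then $\|g_a\|_R>2^{1/R}\|g\|_R$ for some $a$. On the other hand, $\|g_b\|_R\le\|g\|_R$ for some $b$. Since $2^{1/R}-1\ge(\ln2)/R$, it follows that
$$\|g\|_R^R\le\Big(\frac R{\ln2}\Big)^R\sum_{a,b\in\Omega_i}\|g_a-g_b\|_R^R.$$
Integrating over the heavy $y$ with respect to $P_1\otimes\dots\otimes P_{i-1}$ gives
$$\nu(H_i)\,\|f\|_R^R\le\Big(\frac R{\ln2}\Big)^Rq_i^2\,\delta_i(f;R)^R.$$
Inserting this in (6) completes the proof. □

### 2.4 The moment inequality

*Proof of Theorem 1.4.* A multiple of the indicator of a cell of probability $1/W$ clearly gives equality in (3).

Put $R=q/32$. It suffices to prove the inequality, and the necessity of the equality condition, for $(p,r)=(1,R)$. Indeed, for $f\ne0$ the function $t\mapsto\ln\|f\|_{1/t}$ is convex on $(0,\infty)$. Since $1/r\ge1/R$ and $1/p\ge1$, its slope over $[1/r,1/p]$ is at least its slope over $[1/R,1]$. Inequality (3) says that the first slope is at least $-\ln W$. So it follows from the case $(1,R)$, and equality for $(p,r)$ forces equality for $(1,R)$.

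We argue by induction on $n$, keeping $k$ and $q$ fixed. The case $n=0$ is trivial. Let $f\in X(\mathcal F)$ satisfy
$$\|f\|_1=1,\qquad \|f\|_R\ge B:=W^{1-1/R}.\tag{7}$$
We must show that $f$ is a multiple of the indicator of a cell of probability $1/W$.

If $\{i\}\notin\mathcal F$ for some $i$, then $f$ does not depend on $x_i$ and the induction hypothesis applies. We may therefore assume that $\mathcal F$ contains all singletons. For each $i$, consider the models
$$\mathcal F_i'=\{S\in\mathcal F:i\notin S\},\qquad \mathcal F_i''=\{S\in\mathcal F_i':S\cup\{i\}\in\mathcal F\}$$
on the other variables. One has
$$f_{i,a}\in X(\mathcal F_i'),\qquad f_{i,a}-f_{i,b}\in X(\mathcal F_i''),\qquad W(\mathcal F_i')\le W,\qquad W(\mathcal F_i'')\le W/q_i.$$
Put $\beta_i=q_i^{-1+1/R}$, $u_i(a)=\|f_{i,a}\|_1$ and $m_i=\min u_i$. The function $u_i$ has mean one, and the induction hypothesis gives
$$\|f_{i,a}\|_R\le B\,u_i(a),\qquad \|f_{i,a}-f_{i,b}\|_R\le B\beta_i\,\|f_{i,a}-f_{i,b}\|_1.\tag{8}$$

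*Case 1: $m_i\le1-3\beta_i$ for some $i$.* Choose $b$ with $u_i(b)=m_i$. By (8) and the triangle inequality,
$$\|f_{i,a}\|_R\le\|f_{i,b}\|_R+\|f_{i,a}-f_{i,b}\|_R\le B\big(m_i+\beta_i(u_i(a)+m_i)\big)\qquad\text{for all }a.$$
Take $R$-th powers and average over $a$. Lemma 2.1 with $s=q_i$ gives $\|f\|_R\le B$.

In view of (7), equality holds in that lemma. Hence $u_i$ is supported on a single atom $a$, of mass $1/q_i$. Consequently
$$f=\mathbf 1_{\{x_i=a\}}\,f_{i,a},\qquad f_{i,a}=f_{i,a}-f_{i,b}\in X(\mathcal F_i''),\qquad \frac{\|f_{i,a}\|_R}{\|f_{i,a}\|_1}=\Big(\frac W{q_i}\Big)^{1-1/R}.$$
By the induction hypothesis, $W(\mathcal F_i'')=W/q_i$, and $f_{i,a}$ is a multiple of the indicator of a cell of $\mathcal F_i''$ of probability $q_i/W$. So $f$ has the required form.

*Case 2: $m_i>1-3\beta_i$ for all $i$.* We show that this case cannot occur. Let $\ell\in\{1,\dots,k\}$ be the largest cardinality of a member of $\mathcal F$, so that $W\ge q^\ell$. Put $\tau_i=q_i/q\ge1$ and $\lambda_i=\delta_i(f;1)$.

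The nonnegative function $u_i-m_i$ has mean less than $3\beta_i$, so the sum of its values is at most $3\beta_iq_i$. For $a\ne b$ we have $\|f_{i,a}-f_{i,b}\|_1\le u_i(a)+u_i(b)$. Using (4), we find
$$\lambda_i\le2+3q_i^{1/R}\le6\,\tau_i^{1/R},\qquad R\beta_i\le\frac{\tau_i^{-1+1/R}}{24}.$$
By (7) and (8), $\delta_i(f;R)\le\beta_i\lambda_i\|f\|_R$. Apply the bound on $\lambda_i$ to $R-2$ of its powers. Since $4\ln2>e$,
$$\left(\frac{R\,\delta_i(f;R)}{\|f\|_R\ln2}\right)^R\le\frac{\tau_i^{1-R}\,\lambda_i^R}{(24\ln2)^R}\le\frac{\tau_i^{2-R}\,\lambda_i^2}{36\,(4\ln2)^R}\le\frac{e^{-R}}{36}\,\tau_i^{-5}\lambda_i^2.$$
Also $q_i^4\ln q_i\le\tau_i^5\,q^4\ln q$. Lemmas 2.3 and 2.2 therefore give
$$\begin{aligned}
\ln\frac{\|f\|_R^2}{\|f\|_2^2}&\le\ell\ln(2R+2)+\frac{e^{-R}q^4\ln q}{36}\sum_iq_i^{-2}\lambda_i^2\\
&\le\ell\ln(2R+2)+e^{-R}\,\ell^4q^4\ln q.
\end{aligned}\tag{9}$$

The function $q/32-4\ln q-\ln\ln q$ is positive at $q=1000$, and its derivative exceeds $1/40$ from there on. By (2), it is at least $(q-1000)/40\ge3\ln k$. Thus $e^R\ge k^3q^4\ln q$, and the last term of (9) is at most $\ell$. As $2R+2\le q/8$, we conclude that
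$$\frac{\|f\|_R^2}{\|f\|_2^2}\le\Big(\frac{eq}8\Big)^\ell.$$

On the other hand, Hölder's inequality and $\|f\|_1=1$ give $\|f\|_2^2\le\|f\|_R^{R/(R-1)}$. By (7) and (4),
$$\frac{\|f\|_R^2}{\|f\|_2^2}\ge\|f\|_R^{(R-2)/(R-1)}\ge W^{1-2/R}\ge\Big(\frac{9q}{16}\Big)^\ell.$$
This is a contradiction, because $9/16>e/8$. □

### 2.5 Role of the hypotheses

None of the three restrictions, on $q$, $r$ and $p$, can simply be dropped. In the examples below, $P$ is uniform on $\{1,\dots,q\}^n$ and $\mathcal F$ consists of all sets with at most $k$ elements, so that $W=q^k$. We write $z_i=q\,\mathbf 1_{\{x_i=1\}}-1$.

**Example 2.6.** The inequality $\|f\|_2^2\le q^k\|f\|_1^2$ fails for $q=2$ and $k=6$, even for nonnegative functions. Take
$$f=(\sigma^3-3\sigma)^2,\qquad \sigma=\frac{z_1+\dots+z_n}{\sqrt n}.$$
As $n\to\infty$, the moments of $\sigma$ converge to the Gaussian ones. Hence $\|f\|_2^2/\|f\|_1^2\to3348/36=93>2^6$.

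**Example 2.7.** The range $r\le q/32$ is optimal up to a factor of order $\ln q$. Take $k=2$, $n=3q$ and $f=(1+z_1+\dots+z_n)^2$. With $d=1+n(q-1)$, one has $\|f\|_1=d$ and $f(1,\dots,1)=d^2$. For $q\ge1000$ and $r\ge3q\ln q$,
$$\frac{\|f\|_r}{\|f\|_1}\ge d\,q^{-n/r}\ge\frac de>q^2.$$

**Example 2.8.** The condition $p\le1$ cannot be replaced by $p\le2$. Take $n=q\ge2000$ and $k=q-1$, so that (2) holds, and let
$$f=\prod_i(1+z_i)-\prod_iz_i.$$
This function has degree at most $k$, and
$$\|f\|_2^2=f(1,\dots,1)=q^n-(q-1)^n\ge q^n/2.$$
Hence $\|f\|_4/\|f\|_2\ge q^{n/4}/\sqrt2>q^{k/4}$.

## 3 Marginal cones

### 3.1 Centers and radii

For a closed convex cone $K$, the ball of center $c$ and radius $\rho$ lies in $K$ if and only if $\langle c,g\rangle\ge\rho\|g\|$ for all $g\in K^+$. We combine this fact with Theorem 1.4.

*Proof of Theorem 1.3.* Apply Theorem 1.4 with $q_i=|\Omega_i|$, $p=1$ and $r=2$. For $f\in K(\mathcal F)$ it gives
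$$\langle\mathbf 1,f\rangle=\|f\|_1\ge W^{-1/2}\|f\|_2.\tag{10}$$
Hence $M(\mathcal F)$ contains the ball of center $\mathbf 1$ and radius $W^{-1/2}$.

Conversely, suppose that $M(\mathcal F)$ contains a ball of radius $\rho$ centered at a unit vector $c$. Choose $S\in\mathcal F$ with $\prod_{i\in S}q_i=W$. The $W$ cells $C$ determined by $x_S$ give unit vectors $\sqrt W\,\mathbf 1_C$ of $K(\mathcal F)$, and their average is $W^{-1/2}\mathbf 1$. Therefore
$$\rho\le W^{-1/2}\langle c,\mathbf 1\rangle\le W^{-1/2},$$
with equality only if $c=\mathbf 1$. The assertions about $K(\mathcal F)$ follow from (1).

A point of the largest ball lies on the boundary of $M(\mathcal F)$ if and only if it is orthogonal to some unit vector $f\in K(\mathcal F)$. This happens exactly when $f$ gives equality in (10) and the point is $\mathbf 1-W^{-1/2}f$. By Theorem 1.4, these vectors $f$ are the functions $\sqrt W\,\mathbf 1_C$ with $C$ a cell of probability $1/W$. □

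The two remaining radii are elementary, and they require no assumption on the alphabets.

**Proposition 3.1.** *Let $P$ be uniform, and let $D=\dim X(\mathcal F)\ge2$. Then*
$$\pi_{\rm inc}(K(\mathcal F))=\pi_{\rm circ}(M(\mathcal F))=\mathbf 1,\qquad \rho(K(\mathcal F))=D^{-1/2},\qquad \mu(M(\mathcal F))=\sqrt{1-1/D}.$$

*Proof.* The vectors $v_x=|\Omega|\,\Pi\mathbf 1_{\{x\}}$ generate $M(\mathcal F)$. They have average $\mathbf 1$ and satisfy $\langle\mathbf 1,v_x\rangle=1$. The average of $\|v_x\|_2^2$ is $\operatorname{tr}\Pi=D$, and all these norms are equal by symmetry.

For a unit vector $c$, the minimum of $\langle c,v_x\rangle/\sqrt D$ is therefore at most $\langle c,\mathbf 1\rangle/\sqrt D\le D^{-1/2}$. It equals $D^{-1/2}$ exactly when $c=\mathbf 1$. Now use (1). □

Under the hypotheses of Theorem 1.3, the condition number $\mu/\rho$ of $M(\mathcal F)$ is thus $\sqrt{W(1-1/D)}$. For a fixed value of $W$, it stays bounded as the number of variables grows.

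### 3.2 The marginal problem near independence

We now allow nonuniform measures. A family of signed tables on the sets $S\in\mathcal F$, of total mass one and compatible on intersections, is encoded by a function $\mathbf 1+h\in X(\mathcal F)$ with $\mathbb Eh=0$. The marginal problem asks whether these tables come from a joint probability distribution.

**Corollary 3.2.** *Assume the hypotheses of Theorem 1.4, with $\mathcal F\ne\{\emptyset\}$ and $1/q_i=\min_aP_i(a)$. If $h\in X(\mathcal F)$ satisfies*
$$\mathbb Eh=0,\qquad \|h\|_2^2\le\frac1{W-1},$$
*then $\mathbf 1+h=\Pi\varphi$ for some probability density $\varphi$. For any larger bound, there is such an $h$ for which one of the tables has a negative entry.*

*Proof.* Let $f\in K(\mathcal F)$ have mean one. Theorem 1.4 gives $\|f-\mathbf 1\|_2^2\le W-1$. Hence
$$\langle\mathbf 1+h,f\rangle=1+\langle h,f-\mathbf 1\rangle\ge0.$$
By duality, $\mathbf 1+h=\Pi\varphi$ for some $\varphi\ge0$, and necessarily $\mathbb E\varphi=1$.

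For optimality, let $C$ be a cell of probability $1/W$, and take $h=t(\mathbf 1-W\mathbf 1_C)$ with $t>0$. Then $\|h\|_2^2=t^2(W-1)$. The table entry
$$\langle\mathbf 1+h,\mathbf 1_C\rangle=\frac{1-t(W-1)}W$$
is negative as soon as $t>1/(W-1)$. □

So the largest ball around $P$ in which all the tables are nonnegative already consists of realizable tables.

### 3.3 Correction to limited independence

O'Donnell and Zhao [11] studied how much mass must be mixed into a distribution on the Hamming cube to make it $k$-wise uniform. Under (2), the best constant in the corresponding $L^2$ estimate is explicit.

**Corollary 3.3.** *Assume the hypotheses of Corollary 3.2. Let $\varphi$ be a probability density, and put*
$$t=\sqrt{W-1}\;\|\Pi\varphi-\mathbf 1\|_2.$$
*Then there is a probability density $\psi$ such that the distribution with density $(\varphi+t\psi)/(1+t)$ has the same marginals as $P$ on all $S\in\mathcal F$. The factor $\sqrt{W-1}$ cannot be decreased.*

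*Proof.* We may assume that $t>0$. Corollary 3.2, applied to $h=(\mathbf 1-\Pi\varphi)/t$, provides a density $\psi$ with $\Pi(\varphi+t\psi)=(1+t)\mathbf 1$.

For optimality, take $\varphi=W\mathbf 1_C$ with $P(C)=1/W$, so that $\|\Pi\varphi-\mathbf 1\|_2=\sqrt{W-1}$. Any mixture of the stated form gives $C$ mass at least $1/(1+t)$. Matching the marginals therefore requires $t\ge W-1$. □

## 4 Concluding remarks

Table 1 collects the centers and radii obtained above.

| $K$ | $\pi_{\rm inc}(K)$ | $\rho(K)$ | $\pi_{\rm circ}(K)$ | $\mu(K)$ |
|---|---|---|---|---|
| $M(\mathcal F)$ | $\mathbf 1$ | $W^{-1/2}$ | $\mathbf 1$ | $(1-1/D)^{1/2}$ |
| $K(\mathcal F)$ | $\mathbf 1$ | $D^{-1/2}$ | $\mathbf 1$ | $(1-1/W)^{1/2}$ |

*Table 1: Centers and radii for the uniform measure, under the hypotheses of Theorem 1.3. Here $D=\sum_{S\in\mathcal F}\prod_{i\in S}(|\Omega_i|-1)$.*

The numerical constants in (2) have not been optimized. The term $\ln k$ enters only because the bound in Lemma 2.2 grows faster than linearly in the degree. We do not know whether a single threshold on $q$ suffices for all degrees. Example 2.6 shows that such a threshold would have to exceed two.
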